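\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{\bf Unpaired deep unfolding learns the posterior mean,\\
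but not in its last layer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An unfolded proximal gradient network can be trained without paired data, by
learning a convex penalty that tries to tell its layers from real images.
Existing accuracy guarantees for this procedure require a convex data manifold,
a projection condition on the iterates, and a unique real solution. We determine
what the procedure learns when all three are dropped. For every bounded linear
operator between separable Hilbert spaces and every compactly supported image
distribution, the training game has an equilibrium, and the equilibrium layers
are unique. As the depth grows, the layers computed from a single measurement
become dominated in convex order by the posterior distribution of that
measurement. In particular, their average converges in mean square to the
posterior mean, and so attains the optimal error of supervised learning. The
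averaged network is a convergent regularization method, also with finite samples
and inexact training. The last layer, which is the usual output, behaves
differently. It recovers the image when the measurement determines it. Otherwise
it can converge to the reflection of the initial guess through the posterior
mean, and then it is no more accurate than the initial guess.
\end{abstract}

\section{Introduction}

Accelerated MRI and sparse-view CT ask for an image from fewer measurements than
it has pixels. Knowledge of real images must supply the missing information. At
high acceleration even this is not enough, since several real images fit the
same measurement. The best reconstruction in mean square is then their
conditional average, the posterior mean.

Classical regularization selects one solution through a handcrafted penalty or
an early-stopped iteration, and shows that the selection is stable under noise
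\cite{engl}. Learned methods fit the penalty to data. Lunz et al.\ \cite{lunz}
trained it to separate real images from crude reconstructions, which needs no
pairs of images and measurements. Mukherjee et al.\ \cite{acr} made it convex by
means of an input-convex neural network (ICNN) \cite{amos}. There are now many
convergence theorems for a fixed learned penalty or denoiser; see
\cite{shumaylov,pritchard} and the surveys \cite{carioni,melnyk}. They describe
the limit in terms of the learned object, so its accuracy is a separate
question. For adversarial training the usual answer is that the distance to the
data manifold is an optimal penalty \cite{lunz,heaton}. This assumes that
projecting the reconstructions onto the manifold reproduces the distribution of
real images.

Unfolding methods turn a fixed number of iterations into the layers of a deep
neural network (DNN) \cite{gregor,adler}. Mukherjee et al.\ \cite{uar} trained
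such a network jointly with an adversarial penalty, and showed that the result
balances data consistency against the Wasserstein distance to the image
distribution. The work closest to ours is that of Cui, Zhu, Cheng and Liang
\cite{cui}. They unfold proximal gradient descent (PGD), train one convex
penalty against all layers, and fit every layer to its proximal mapping. Their
theorem on convergence to the real image assumes that the data manifold is
convex, that the projection condition holds for every layer, and that the
manifold contains exactly one solution. They single out the last assumption as
strong and hard to verify. Without it, their analysis does not relate the output
to the real image.

We study the training procedure of \cite{cui} with none of these assumptions.
Our results are as follows.
\begin{itemize}
\item The training game is monotone. It has an equilibrium, and all equilibria
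have the same layers (Theorem \ref{thm:eq}).
\item For deep networks, the layers computed from one measurement are dominated
in convex order by its posterior distribution, up to an error that vanishes in
mean square. Hence the average of the layers converges to the posterior mean,
for every operator and every compactly supported prior (Theorem \ref{thm:main}).
This is our main result.
\item With the depth as regularization parameter, this convergence survives
noise, finite samples and inexact training (Theorem \ref{thm:reg}). If samples
of the noise are available, the posterior mean is also reached at a fixed noise
level (Corollary \ref{cor:noise}).
\item The last layer recovers the real image whenever the posterior is a single
point. For an explicit class of priors, however, it converges to a reflection of
the initial guess and has the same error as that guess (Theorem
\ref{thm:reflect}).
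\end{itemize}
To our knowledge, Theorem \ref{thm:main} is the first proof that adversarial
training of an unfolded network on unpaired data reaches the Bayes risk for
general priors.

Several ideas come from elsewhere. Convex test functions are linked to
martingale couplings by Strassen's theorem \cite{strassen} and by weak optimal
transport \cite{grst,gj}. ICNN critics were used to measure the convex order in
\cite{domingo}. Ohayon et al.\ \cite{ohayon} showed that an exactly consistent
estimator whose output has exactly the law of the images samples from the
posterior. Theorem \ref{thm:main} is a counterpart for the convex order. Its
difficulty is that such identification statements are unstable: they fail when
the hypotheses hold only approximately (Remark \ref{rem:osc}).

Section \ref{sec:bg} fixes the setting. Section \ref{sec:main} describes
training and testing and states the convergence theorems. Section \ref{sec:last}
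examines the last layer, and Section \ref{sec:con} concludes. The proofs are
collected in the Appendix.

\section{Background}\label{sec:bg}
\subsection{Inverse Problems in Imaging}
Let $A:X\to Y$ be a bounded linear operator between separable real Hilbert
spaces. A random image $\bx\sim\PP_x$ gives the clean measurement $\by=A\bx$,
whose law is $\PP_y$. We make one assumption on the data.

\begin{assumption}\label{ass}
The distribution $\PP_x$ is supported on a compact set $\M\subset X$.
\end{assumption}

The set $\M$ need not be convex or smooth, and $A$ need not be injective on it.
Let $\pi_y$ be the posterior, that is, the law of $\bx$ given $\by=y$. Let
$x^*(y)=\int x\,d\pi_y(x)$ be its mean. Every measurable map $G:Y\to X$
satisfies
\begin{equation}\label{pyth}
\E\|G(\by)-\bx\|^2=\E\|x^*(\by)-\bx\|^2+\E\|G(\by)-x^*(\by)\|^2 .
\end{equation}
The first term on the right is the Bayes risk. It is the error of supervised
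least-squares training with unlimited data and capacity.

\subsection{Convex Penalties}
Let $\Gamma$ be the set of convex, $1$-Lipschitz functions $f:X\to\mathbb R$
with $f(0)=0$, and put
$\prox_f(\xi)=\arg\min_x\{\frac12\|x-\xi\|^2+f(x)\}$. A distribution $\mu$ is
\emph{dominated in convex order} by $\nu$ if $\int g\,d\mu\le\int g\,d\nu$ for
all $g\in\Gamma$. In that case $\mu$ has the same mean as $\nu$ and is no more
spread out. We write $W_1$ for the $1$-Wasserstein distance.

\subsection{Unfolding Methods}
Fix a step size $\eta>0$ with $\eta\|A\|^2<1$ and a bounded linear map
$B:Y\to X$. The choice in \cite{cui} is the pseudo-inverse $A^\dag$; if it is
unbounded, one may take $A^*$ or $0$. The unfolded PGD network of depth $K$ with
penalty $f$ has the layers
\begin{equation}\label{net}
x_0^f(y)=By,\qquad
x_k^f(y)=\prox_f\big(x_{k-1}^f(y)-\eta A^*(Ax_{k-1}^f(y)-y)\big),
\quad 1\le k\le K.
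\end{equation}
We omit the superscript when $f$ is clear. In practice a trained module
$\mathcal S_k$ stands in for $\prox_f$. Theorem \ref{thm:reg} allows for this.

\section{Unfolded DNN for Inverse Problems}\label{sec:main}
\subsection{Training Procedure}
Algorithm 1 of \cite{cui} alternates two steps. The first fits each module to
the proximal mapping of the current penalty $f$, which yields (\ref{net}). The
second freezes the layers and updates the penalty by maximizing, over $g$,
\begin{equation}\label{payoff}
\Phi(g,f)=\frac1K\sum_{k=1}^K\E\, g\big(x_k^f(\by)\big)-\E\, g(\bx).
\end{equation}
Only the marginals $\PP_x$ and $\PP_y$ enter. Training is at rest when the
second step can return $f$ itself.

\begin{definition}
The training gap of $f\in\Gamma$ is
$\gap(f)=\sup_{g\in\Gamma}\Phi(g,f)-\Phi(f,f)$. We call $f$ an equilibrium if
$\gap(f)=0$.
\end{definition}

\begin{remark}
In \cite{cui} the penalty is non-negative instead of vanishing at $0$. This
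makes no difference. At a fixed depth the images and all layers lie in a bounded
set, so $f$ may be replaced by $\max\{f,-c\}+c$ for a large constant $c$. The
experiments in \cite{cui} add a paired loss to stabilize training. We analyze
the procedure without that term.
\end{remark}

\begin{theorem}\label{thm:eq}
Under Assumption \ref{ass}, an equilibrium $f^\circ$ exists at every depth $K$.
For every equilibrium $f^\circ$ and every $f\in\Gamma$,
\begin{equation}\label{stab}
\frac{1-\eta\|A\|^2}{2K^2}\,\max_{k\le K}\E\|x_k^f(\by)-x_k^{f^\circ}(\by)\|^2
\le\Phi(f^\circ,f)-\Phi(f,f)\le\gap(f).
\end{equation}
In particular, all equilibria have the same layers $\PP_y$-almost everywhere.
\end{theorem}

The middle term of (\ref{stab}) is the regret against one fixed penalty. Thus
any rule for updating $f$ whose average regret tends to zero drives the layers,
on average over the training run, to the equilibrium layers.

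\subsection{Testing Procedure}
The loss (\ref{payoff}) gives all layers the same weight, and we do the same at
test time. Given a measurement $y$, we run all $K$ layers and return
\begin{equation}\label{avg}
\bar x_K(y)=\frac1K\sum_{k=1}^Kx_k(y).
\end{equation}
This costs one running sum. No termination criterion is used; the depth $K$ is
the regularization parameter.

\subsection{Convergence and Regularity}
We begin with clean measurements. The quantity
\[
d_K(y)=\sup_{g\in\Gamma}\Big[\frac1K\sum_{k=1}^Kg(x_k(y))-\int g\,d\pi_y\Big]\ge0
\]
vanishes exactly when the empirical distribution of $x_1(y),\dots,x_K(y)$ is
dominated in convex order by $\pi_y$. Here $g$ may depend on $y$, whereas in
training one $g$ serves all measurements.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold. Consider any sequence of depths $K\to\infty$ and
penalties $f_K\in\Gamma$ with $K\gap(f_K)\to0$, for example equilibria. Then:
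\begin{itemize}
\item[(a)] $\E\, d_K(\by)^2\to0$.
\item[(b)] $\E\|\bar x_K(\by)-x^*(\by)\|^2\to0$. Hence the mean squared error of
$\bar x_K$ converges to the Bayes risk.
\item[(c)] $\E\dist(x_K(\by),\CC_{\by})^2\to0$, where $\CC_y$ is the closed
convex hull of the support of $\pi_y$.
\end{itemize}
\end{theorem}

\begin{remark}
If $\M$ contains only one solution of $Ax=y$, then $\CC_y$ is that point. So on
the set of such measurements both $\bar x_K$ and $x_K$ converge in mean square
to the real image, whether or not $\M$ is convex. Part (a) also bounds the error
from below by a computable quantity. Testing with the distance to $\bar x_K(y)$
gives
\[
\frac1K\sum_{k=1}^K\|x_k(y)-\bar x_K(y)\|
\le\int\|x-\bar x_K(y)\|\,d\pi_y(x)+d_K(y).
\]
\end{remark}

\begin{remark}\label{rem:osc}
A small residual and a small adversarial loss do not imply the theorem. Let
$\PP_x$ be uniform on $[0,1]^2$ and $A(u,v)=u$. The map
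$G_N(y)=(y,Ny\bmod1)$ has zero residual, and the law of $G_N(\by)$ tends to
$\PP_x$. Yet its error is twice the Bayes risk. It imitates the spread of the
posterior by oscillating in $y$. The Lipschitz constant of $x_K$ is only bounded
by a multiple of $\sqrt K$, so the proof has to exclude such oscillation by
using the dynamics of the layers.

To do so, we derive from the training loss a Markov chain on measurements that
preserves $\PP_y$ and has small drift. Domination by the posterior holds after
averaging along this chain. We then show that the averaging has no effect in the
limit. The energy that it removes from layer $k$ is a convex function of $k/K$
and vanishes at both ends of the network.
\end{remark}

Next we allow errors in the data and in the training. The training distributions
$\widehat\PP_x$ and $\widehat\PP_y$ may be any distributions with finite first
moments, such as empirical measures of images and of unrelated noisy
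measurements. Put
\[
\omega=W_1(\widehat\PP_x,\PP_x)+W_1(\widehat\PP_y,\PP_y).
\]
Let $\tilde x_k$ be defined by (\ref{net}) with $\prox_f$ replaced by measurable
modules $\mathcal S_k$ such that
$\sup_\xi\|\mathcal S_k(\xi)-\prox_f(\xi)\|\le\epsilon$. Let $\gamma$ be the
training gap of $f\in\Gamma$ computed with $\tilde x_k$, $\widehat\PP_x$ and
$\widehat\PP_y$. Finally, let the test measurement satisfy
$\E\|\by^\delta-A\bx\|^2\le\delta^2$. The noise may depend on $\bx$ in any way.

\begin{theorem}\label{thm:reg}
Let Assumption \ref{ass} hold. Along any sequence of such networks and data with
\[
K\to\infty,\qquad K\gamma+K^2\epsilon+K^{3/2}\omega+K\delta^2\to0,
\]
we have
$\E\big\|\frac1K\sum_{k=1}^K\tilde x_k(\by^\delta)-x^*(A\bx)\big\|^2\to0$.
\end{theorem}

The rule $K\to\infty$, $K\delta^2\to0$ is the a priori stopping rule of the
Landweber iteration \cite{engl}. There the limit is the solution of minimal
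norm, and here it is the posterior mean.

Noise of a fixed size can be treated as part of the unknown. Apply Theorem
\ref{thm:main}(b) on $X\times Y$ to the operator $(x,n)\mapsto Ax+n$, with an
admissible step size. This gives the following.

\begin{corollary}\label{cor:noise}
Let Assumption \ref{ass} hold, and let $\bn\sim\PP_n$ be compactly supported
noise independent of $\bx$. Train the network for $(x,n)\mapsto Ax+n$ to
equilibrium, with $\PP_x\otimes\PP_n$ as the real distribution. As $K\to\infty$,
the image component of $\bar x_K(A\bx+\bn)$ converges in mean square to
$\E[\bx\mid A\bx+\bn]$.
\end{corollary}

This uses only separate samples of images, noise and measurements. The
conclusion is in general out of reach for minimizers $x(y)$ of
$\frac12\|Ax-y\|^2+f(x)$ with $f$ convex, because $y\mapsto Ax(y)$ is then
nonexpansive. For instance, let $A=1$, let $\bx=\pm1$ with equal probability,
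and let $\bn$ be uniform on $[-1,1]$. The posterior mean is then the sign of the
measurement.

\section{The Last Layer}\label{sec:last}
\subsection{Reflection of the Initial Guess}
One might expect the layers to approach $x^*$, so that averaging is unnecessary.
This is false. If the early layers stay near $By$ and the average is $x^*(y)$,
the late layers have to overshoot.

\begin{theorem}\label{thm:reflect}
In the setting of Theorem \ref{thm:main}, suppose that for $\PP_y$-almost every
$y$ the uniform distribution on the segment from $By$ to $2x^*(y)-By$ is
dominated in convex order by $\pi_y$. Then
\[
\E\big\|x_K(\by)-\big(2x^*(\by)-B\by\big)\big\|^2\to0
\qquad\text{and}\qquad
\E\|x_K(\by)-\bx\|^2\to\E\|B\by-\bx\|^2 .
\]
The hypothesis holds at $y$ if $x^*(y)-By=\Sigma_ya$ for some $a\in X$ with
$\|a\|\diam\M\le1$, where $\Sigma_y$ is the covariance operator of $\pi_y$.
\end{theorem}

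In finite dimensions with $B=A^\dag$, it is therefore enough that
$\Sigma_y\succeq\sigma^2I$ on $\ker A$ and
$\|x^*(y)-A^\dag y\|\le\sigma^2/\diam\M$. In this regime the average of the
layers is asymptotically optimal, while the last layer gains nothing over the
pseudo-inverse.

\subsection{An Exactly Solvable Example}
Take the square of Remark \ref{rem:osc} with $By=(y,0)$. The penalty
$f(u,v)=-v/(K+1)$ gives
\[
x_k(y)=\Big(y,\frac k{K+1}\Big),\qquad \Phi(f,f)=0 .
\]
The number $k/(K+1)$ is the mean of the $k$th order statistic of $K$ independent
uniform variables. By Jensen's inequality $\Phi(g,f)\le0$ for all $g\in\Gamma$.
So $f$ is an equilibrium, and by Theorem \ref{thm:eq} every equilibrium has
these layers. Their empirical distribution tends to $\pi_y$, so the domination
in Theorem \ref{thm:main}(a) can be an equality in the limit. Their average is
exactly $x^*(y)=(y,\frac12)$, with mean squared error $\frac1{12}$. The last
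layer tends to $(y,1)$, with mean squared error $\frac13$.

\section{Conclusion}\label{sec:con}
Joint training of a convex penalty and an unfolded PGD network sees only
marginal distributions. Nevertheless it places the layers of each reconstruction
below the corresponding posterior in convex order. Their average is a convergent
regularization method whose limit is Bayes optimal. No convexity, projection or
uniqueness condition on the data is needed. Without uniqueness, the last layer
can miss the whole benefit of training.

Three limitations remain. First, the results are asymptotic. No rate can hold
uniformly over priors, since $\bar x_K$ is $O(\sqrt K)$-Lipschitz and $x^*$ can
oscillate arbitrarily fast; rates for regular priors are open. Second, our proof
uses compact support, so Corollary \ref{cor:noise} does not cover untruncated
Gaussian noise. Third, we assume a small training gap and do not show that a
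particular optimizer on ICNN weights attains it.

\appendix
\section*{Appendix}
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{theorem}{0}

\subsection*{Notation and basic estimates}
Constants $C$ depend only on $A$, $B$, $\eta$ and $\M$. Put $H=I-\eta A^*A$ and
$\langle u,v\rangle_H=\langle Hu,v\rangle$. Since
$(1-\eta\|A\|^2)I\preceq H\preceq I$, this is an equivalent inner product. Let
$\HH=L^2(\PP_y;X)$, with inner product
$(u,v)=\E\langle u(\by),v(\by)\rangle_H$ and norm $\tn\cdot$. The ordinary
$L^2(\PP_y)$ norm is $\|\cdot\|_2$. For $f\in\Gamma$ write
\[
\Delta_k=x_k-x_{k-1},\quad r_k=y-Ax_k,\quad
F_y(w)=f(w)+\tfrac\eta2\|Aw-y\|^2,\quad \F(u)=\E F_{\by}(u(\by)).
\]
The optimality condition in (\ref{net}) reads
\begin{equation}\label{sub}
p_k:=\eta A^*r_k-H\Delta_k\in\partial f(x_k).
\end{equation}
Expanding the quadratic term gives, for all $w\in X$,
\begin{equation}\label{evi}
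F_y(w)\ge F_y(x_k)+\langle\Delta_k,x_k-w\rangle_H+\tfrac\eta2\|A(w-x_k)\|^2 .
\end{equation}
In particular,
\begin{equation}\label{eviH}
\F(w)\ge\F(x_k)+(\Delta_k,x_k-w)\qquad\text{for all }w\in\HH .
\end{equation}
We often use the identity
$2\langle\Delta_k,x_k-w\rangle_H
=\|x_k-w\|_H^2-\|x_{k-1}-w\|_H^2+\|\Delta_k\|_H^2$.
The next estimates are standard for proximal point iterations; compare
\cite{guler}.

\begin{lemma}\label{lem:basic}
For all $f\in\Gamma$ and $y,y'\in Y$:
\begin{itemize}
\item[(i)] $F_y(x_k)$ and $\|\Delta_k\|_H$ are nonincreasing in $k$, and so is
$\|x_k-x_l\|_H$ for $k\le l$;
\item[(ii)] $\sum_{k=1}^Kk\|\Delta_k\|_H^2\le\|x_K-x_0\|_H^2$;
\item[(iii)] $\|x_k(y)-x_k(y')\|\le C\sqrt K\,\|y-y'\|$ for $k\le K$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Taking $w=x_{k-1}$ in (\ref{evi}) gives
$F_y(x_{k-1})-F_y(x_k)\ge\|\Delta_k\|_H^2$. Taking $w=x_l$ with $l\ge k$ then
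gives $\|x_k-x_l\|_H\le\|x_{k-1}-x_l\|_H$. The inequality
$\langle p_{k+1}-p_k,\Delta_{k+1}\rangle\ge0$ gives
$\|\Delta_{k+1}\|_H^2\le\langle\Delta_k,\Delta_{k+1}\rangle_H$.

(ii) Summing (\ref{evi}) with $w=x_K$, we get
\[
\sum_k[F_y(x_k)-F_y(x_K)]+\tfrac12\sum_k\|\Delta_k\|_H^2
\le\tfrac12\|x_K-x_0\|_H^2 .
\]
The first sum is at least $\sum_k(k-1)\|\Delta_k\|_H^2$, and $2k-1\ge k$.

(iii) Let $h_k=x_k(y)-x_k(y')$. Monotonicity of $\partial f$ and (\ref{sub})
give
\[
\langle h_k-h_{k-1},h_k\rangle_H\le\eta\langle y-y'-Ah_k,Ah_k\rangle
\le\tfrac\eta4\|y-y'\|^2 .
\]
Hence $\|h_k\|_H^2\le(\|B\|^2+\eta k/2)\|y-y'\|^2$.
\end{proof}

\subsection*{The proof of Theorem \ref{thm:eq}}
\begin{proof}
Let $f,g\in\Gamma$ and $h_k=x_k^f-x_k^g$, so that $h_0=0$. Apply (\ref{eviH}) to
$f$ with $w=x_k^g$ and to $g$ with $w=x_k^f$, and add. The data terms cancel.
Summing over $k$ gives
\begin{equation}\label{mono}
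\begin{aligned}
\Phi(g,f)-\Phi(f,f)+\Phi(f,g)-\Phi(g,g)
&\ge\frac1K\sum_k(h_k-h_{k-1},h_k)\\
&\ge\frac1{2K}\sum_k\tn{h_k-h_{k-1}}^2\ge\frac{\max_k\tn{h_k}^2}{2K^2}.
\end{aligned}
\end{equation}
If $g$ is an equilibrium, then $\Phi(f,g)\le\Phi(g,g)$, and (\ref{stab})
follows.

For existence we use the classical argument for monotone operators
\cite{minty,debrunner}. Under pointwise convergence, $\Gamma$ is a compact
metrizable convex set. Each $\Phi(\cdot,g)$ is affine, and continuous by
dominated convergence. So the sets
$\Gamma_g=\{f\in\Gamma:\Phi(f,g)\ge\Phi(g,g)\}$ are closed. Given
$g_1,\dots,g_m$, put $a_{ij}=\Phi(g_i,g_j)-\Phi(g_j,g_j)$. By (\ref{mono}),
$a_{ij}+a_{ji}\ge0$, so $\sum_{i,j}c_ia_{ij}c_j\ge0$ for every probability
vector $c$. The minimax theorem gives a probability vector $c$ with
$\sum_ic_ia_{ij}\ge0$ for all $j$. This means that $\sum_ic_ig_i$ lies in every
$\Gamma_{g_j}$. By compactness, some $f^\circ$ lies in all the sets $\Gamma_g$.

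Fix $g\in\Gamma$ and let $g_t=(1-t)f^\circ+tg$ with $0<t<1$. From
$f^\circ\in\Gamma_{g_t}$ we get $\Phi(f^\circ,g_t)\ge\Phi(g,g_t)$. The function
$g_t-f^\circ$ is $2t$-Lipschitz, so $\prox_{g_t}$ and $\prox_{f^\circ}$ differ
by at most $2t$. Hence $\|x_k^{g_t}-x_k^{f^\circ}\|\le2kt$. Letting $t\to0$
gives $\Phi(f^\circ,f^\circ)\ge\Phi(g,f^\circ)$.
\end{proof}

\subsection*{The proof of Theorem \ref{thm:main}}
\begin{proof}
We write $f=f_K$ and mostly suppress $K$ from the notation. We may assume
$K\gap(f)\le1$. Put $D=\sup_g\Phi(g,f)\ge0$. Let $\CC$ be the closed convex hull
of $\M$, which is compact. A bar denotes an average over $k=1,\dots,K$.

\medskip\noindent\textbf{Step 1: A priori bounds.}
Take $y=\by$ and $w=\bx$ in (\ref{evi}), take expectations, and sum over
$k\le l$:
\[
\sum_{k=1}^l\big[\F(x_k)-\E f(\bx)\big]+\tfrac12\E\|x_l(\by)-\bx\|_H^2
\le\tfrac12\E\|B\by-\bx\|_H^2\le C.
\]
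For $l=K$ the sum equals $K\Phi(f,f)+\frac\eta2\sum_k\|r_k\|_2^2$, and
$K\Phi(f,f)\ge KD-1$. So the full sum is at least $-1$. Its terms are
nonincreasing, so every partial sum is at least $-1$ as well. With Lemma
\ref{lem:basic}(i) and (ii) this gives
\begin{equation}\label{apriori}
KD+\sum_{k=1}^K\|r_k\|_2^2\le C,\qquad\tn{x_k}\le C,\qquad
\sum_{k=1}^Kk\tn{\Delta_k}^2\le C,\qquad\tn{\Delta_k}\le\frac Ck .
\end{equation}
For $y\in A\M$ and $1\le k\le K$ we also have
\begin{equation}\label{ptw}
\|x_k(y)\|\le C\sqrt K,\qquad\|A^*r_k(y)\|\le C .
\end{equation}
The first bound follows from $\tn{x_k}\le C$ and Lemma \ref{lem:basic}(iii). The
second follows from (\ref{sub}), because $\|p_k\|\le1$ and
$\|\Delta_k\|_H\le\|\Delta_1\|\le1+\eta\|A^*(ABy-y)\|\le C$.

\medskip\noindent\textbf{Step 2: A Markov chain on measurements.}
Let $\kappa$ be uniform on $\{1,\dots,K\}$ and independent of $\by$. Consider
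couplings of $(\kappa,\by)$ with a random image $\bx'\sim\PP_x$. For such a
coupling, let $\nu_{k,y}$ be the law of $\bx'$ given $(\kappa,\by)=(k,y)$. Let
$v_k(y)\in\CC$ be its mean, and put $e_k=x_k-v_k$. We claim that some coupling
satisfies
\begin{equation}\label{coupling}
\sum_{k=1}^K\E\|e_k(\by)\|\le KD+\frac1K .
\end{equation}
In finite dimensions this is the duality theorem of \cite{grst}. Here is a proof
in our setting. The possible functions $(k,y)\mapsto v_k(y)$ form a convex set.
Let $d$ be its $L^1$ distance from $(k,y)\mapsto x_k(y)$. By the Hahn--Banach
theorem there is a function $\mathbf u$ of $(\kappa,\by)$, with values in the
unit ball of $X$, such that
\[
d\le\E\langle\mathbf u,x_\kappa(\by)\rangle
-\sup_{\text{couplings}}\E\langle\mathbf u,\bx'\rangle .
\]
By Kantorovich duality \cite[Theorem 5.10]{villani}, the supremum equals the
infimum of $\E\alpha_1(\mathbf u)+\E\alpha_2(\bx)$ over bounded continuous
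functions with $\alpha_1(u)+\alpha_2(x)\ge\langle u,x\rangle$ for $\|u\|\le1$
and $x\in\M$. For such a pair,
$g(x)=\sup_{\|u\|\le1}[\langle u,x\rangle-\alpha_1(u)]$ is convex and
$1$-Lipschitz, and $g\le\alpha_2$ on $\M$. Thus
\[
\E\langle\mathbf u,x_\kappa(\by)\rangle-\E\alpha_1(\mathbf u)-\E\alpha_2(\bx)
\le\E g(x_\kappa(\by))-\E g(\bx)\le D .
\]
So $d\le D$, which proves the claim. Fix such a coupling. By (\ref{apriori}) and
(\ref{ptw}),
\begin{equation}\label{esmall}
\frac1K\sum_k\E\|e_k(\by)\|\le\frac CK,\qquad
\frac1K\sum_k\|e_k\|_2^2\le\frac C{\sqrt K}.
\end{equation}

Put $\by'=A\bx'$, which has law $\PP_y$. For $\lambda>0$ define
\[
Pu(y)=\E[u(\by')\mid\by=y],\quad L=I-P,\quad R_\lambda=(I+\lambda L)^{-1},\quad
N_\lambda=I-R_\lambda=\lambda R_\lambda L .
\]
Both $P$ and $R_\lambda=\sum_{j\ge0}\lambda^j(1+\lambda)^{-j-1}P^j$ are Markov
operators that preserve $\PP_y$. They act on scalar, vector-valued and
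measure-valued functions of $y$, and they commute with $A$ and $B$. They are
contractions on $L^1$, $L^2$ and $\HH$. In particular $(Lu,u)\ge0$ and
$(N_\lambda u,u)\ge0$. For $\iota(y)=y$ we have $P\iota=A\bar v$, so
\begin{equation}\label{drift}
L\iota=\bar r+A\bar e,\qquad\|\bar r\|_2\le CK^{-1/2},\qquad
\E\|\bar e(\by)\|\le CK^{-1},\qquad\|L\iota\|_2\le CK^{-1/4}.
\end{equation}

\medskip\noindent\textbf{Step 3: Averaging along the chain gives the posterior.}
We show that
\begin{equation}\label{theta}
\lim_{K\to\infty}\E W_1(\pi_{\by},\pi_{\by'})=0,\qquad
\theta(\lambda):=\limsup_{K\to\infty}
\E W_1\big((R_\lambda\bar\nu)_{\by},\pi_{\by}\big)
\xrightarrow[\lambda\to\infty]{}0 .
\end{equation}
Up to additive constants, the $1$-Lipschitz functions on $\M$ are totally
bounded in the uniform norm. By the dual formula for $W_1$, it therefore
suffices to test against one fixed $g\in C(\M)$. Write $\pi(g)$ and
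$\bar\nu(g)$ for the resulting functions of $y$.

By (\ref{drift}),
$\E\|\by-\by'\|^2=2\E\langle\by,L\iota(\by)\rangle\to0$. Hence
$\E|u(\by)-u(\by')|^2\to0$ for bounded Lipschitz $u$. Since $\by$ and $\by'$
both have law $\PP_y$, this extends by density to every fixed
$u\in L^2(\PP_y)$. Taking $u=\pi(g)$ proves the first limit. It also shows that
$\|R_\lambda\pi(g)-\pi(g)\|_2\le\lambda\|L\pi(g)\|_2\to0$ for fixed $\lambda$.

Now let $u\in L^2(\PP_y)$ with $\|u\|_2\le1$, and put $\chi=R_\lambda^*u$. From
$\chi+\lambda L^*\chi=u$ we get
\[
\E|\chi(\by)-\chi(\by')|^2=2\langle L^*\chi,\chi\rangle_{L^2}\le2/\lambda .
\]
The pair $(\bx',\by')$ has the law of $(\bx,A\bx)$. Therefore
\[
\big\langle u,R_\lambda(\bar\nu(g)-\pi(g))\big\rangle_{L^2}
=\E\big[(\chi(\by)-\chi(\by'))g(\bx')\big]\le\|g\|_\infty\sqrt{2/\lambda}.
\]
So $\limsup_K\|R_\lambda\bar\nu(g)-\pi(g)\|_2\le\|g\|_\infty\sqrt{2/\lambda}$,
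and (\ref{theta}) follows.

\medskip\noindent\textbf{Step 4: Early layers are nearly invariant.}
We show that
\begin{equation}\label{early}
\limsup_{K\to\infty}\tn{Lx_{\lceil tK\rceil}}^2\le\frac C{\sqrt{\log(1/t)}},
\qquad0<t\le\tfrac12 .
\end{equation}
The idea is that of the invariance criterion for convex gradient flows
\cite{brezis}. Since $P$ need not be self-adjoint, we first average its
resolvents over many scales.

By Jensen's inequality, $\E f(R_\lambda x_k)\le\E f(x_k)$. Hence
$\E\langle p_k,N_\lambda x_k\rangle\ge0$. Insert (\ref{sub}) and
$Ax_k=\iota-r_k$, and then use (\ref{drift}) and (\ref{ptw}):
\begin{equation}\label{onestep}
\begin{aligned}
(\Delta_k,N_\lambda x_k)
&\le\eta\,\E\langle r_k,N_\lambda\iota-N_\lambda r_k\rangle
\le\eta\lambda\,\E\langle r_k,R_\lambda\bar r+AR_\lambda\bar e\rangle\\
&\le C\lambda\big(K^{-1/2}\|r_k\|_2+K^{-1}\big).
\end{aligned}
\end{equation}
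For $s>0$ put $T_s=\frac1s\int_1^{\exp s}N_\lambda\,\frac{d\lambda}\lambda$ and
$q_s(u)=(T_su,u)$. We need three properties.

First, $q_s(u)$ is nondecreasing in $s$. Indeed, with $v=R_\lambda^2u$,
\[
\frac d{d\lambda}(N_\lambda u,u)=(Lv,(I+\lambda L)^2v)
=(Lv,v)+2\lambda\tn{Lv}^2+\lambda^2(Lv,L^2v)\ge0 .
\]
Second, $q_s(u)\ge(N_1u,u)\ge\tn{N_1u}^2\ge\frac19\tn{Lu}^2$. Here we used
$(N_1u,R_1u)=(LR_1u,R_1u)\ge0$ and $L=(I+L)N_1$.

Third, $\|T_s-T_s^*\|\le\pi/s$. To see this, note that $T_s=\phi_s(P)$, where
\[
\phi_s(\zeta)=\frac1s\Big[\log\big(1+\mathrm e^s(1-\zeta)\big)-\log(2-\zeta)\Big]
\]
is analytic near the closed unit disc. For $|\zeta|=1$, the imaginary parts of
the two logarithms have the same sign and modulus less than $\pi/2$. So
$|\operatorname{Im}\phi_s(\zeta)|\le\pi/(2s)$. By Sz.-Nagy's theorem
\cite{nagy}, the powers of the (complexified) contraction $P$ are the
compressions of the powers of a unitary operator $V$. Thus $T_s-T_s^*$ is a
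compression of $\phi_s(V)-\phi_s(V)^*$, and the bound follows from the spectral
theorem.

Let $a=\lceil tK\rceil$. Put $s_k=\frac18\log(K/k)$ for $1\le k\le a$, and
$s_0=s_1$. The form $q_s$ is non-negative, hence convex. By the first and third
properties and (\ref{onestep}),
\[
\begin{aligned}
q_{s_k}(x_k)-q_{s_{k-1}}(x_{k-1})
&\le q_{s_k}(x_k)-q_{s_k}(x_{k-1})
\le\big(\Delta_k,(T_{s_k}+T_{s_k}^*)x_k\big)\\
&\le C(K/k)^{1/8}\big(K^{-1/2}\|r_k\|_2+K^{-1}\big)+C\tn{\Delta_k}/s_k .
\end{aligned}
\]
Sum over $k\le a$, and use the Cauchy--Schwarz inequality and (\ref{apriori}).
The first terms contribute at most $C(a/K)^{3/8}$. For large $K$, the second
terms contribute at most
\[
C\Big(\sum_{k\le a}\frac1{k\log^2(K/k)}\Big)^{1/2}
\le C\Big(2\int_0^{a+1}\frac{d\tau}{\tau\log^2(K/\tau)}\Big)^{1/2}
\le\frac C{\sqrt{\log(K/(a+1))}} .
\]
Finally $Lx_0=BL\iota$, so
$q_{s_0}(x_0)\le K^{1/8}\tn{Lx_0}\,\tn{x_0}\le CK^{-1/8}$. The second property
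now gives (\ref{early}).

\medskip\noindent\textbf{Step 5: A competitor for the late layers.}
Fix $0<\varepsilon<\frac12$ and $\lambda>0$, and let
$J=\{k:\varepsilon K<k\le K\}$. We construct $w_k\in\HH$, $k\in J$, with
\begin{align}
\sum_{k\in J}\F(w_k)&\le\sum_{k\in J}\F(x_k)+K\gap(f)+\frac1K,\label{comp1}\\
\limsup_{K\to\infty}\frac1K\sum_{k\in J}\tn{w_k-R_\lambda x_k}^2
&\le C\big(\varepsilon+\theta(\lambda)\big).\label{comp2}
\end{align}
The early layers keep the images that Step 2 assigned to them. The remaining
images are reassigned without changing their measurements.

Let $(\hat\by,\hat\bx)$ have the law of $(\by,\bx')$ given $\kappa\in J$. Then
$\hat\by\sim\PP_y$. Let $\hat\pi_{y'}$ be the law of $\hat\bx$ given
$A\hat\bx=y'$. Put
\[
\rho_{k,y}=(R_\lambda\nu_k)_y,\qquad\rho_y=\frac1{|J|}\sum_{k\in J}\rho_{k,y}.
\]
Let $\hat\kappa$ be uniform on $J$ and independent of $(\hat\by,\hat\bx)$. Given
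these variables, draw $\xi$ from $\rho_{\hat\kappa,\hat\by}$. Choose measurably
a $W_1$-optimal coupling of $\rho_{\hat\by}$ and $\hat\pi_{A\hat\bx}$
\cite[Corollary 5.22]{villani}. Draw $\xi'$ from its conditional law given that
the first coordinate is $\xi$. Given $(\hat\by,\hat\bx)$, the variable $\xi$ has
law $\rho_{\hat\by}$, so $(\xi,\xi')$ follows this optimal coupling. In
particular $\xi'$ has the same law as $\hat\bx$, and $A\xi'=A\hat\bx$ almost
surely. Define
\[
u_k(y)=\E[\xi'\mid\hat\kappa=k,\hat\by=y],\qquad
w_k=u_k+\frac1{|J|}\sum_{l\in J}e_l .
\]

Since $\hat\kappa$ is independent of $(\hat\by,\hat\bx)$, we have
$Au_k(y)=\E[A\hat\bx\mid\hat\by=y]=|J|^{-1}\sum_{l\in J}Av_l(y)$. So the
residual of each $w_k$ is $|J|^{-1}\sum_{l\in J}r_l$. By convexity, the data
terms on the left of (\ref{comp1}) sum to at most those on the right. For the
penalty terms, Jensen's inequality and the Lipschitz bound give
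\[
\begin{aligned}
\sum_{k\in J}\E f(w_k)&\le|J|\,\E f(\hat\bx)+\sum_{k\in J}\E\|e_k\|,\\
\sum_{k\notin J}\E f(x_k)&\le\sum_{k\notin J}\E[f(\bx')\mid\kappa=k]
+\sum_{k\notin J}\E\|e_k\| .
\end{aligned}
\]
By (\ref{coupling}), the two right-hand sides add up to at most
\[
K\E f(\bx)+KD+\frac1K=\sum_{k=1}^K\E f(x_k)+K\gap(f)+\frac1K .
\]
This proves (\ref{comp1}).

Next, $\E[\xi\mid\hat\kappa=k,\hat\by=y]=R_\lambda v_k(y)$, and $\xi,\xi'\in\M$.
Hence
\[
\frac1{|J|}\sum_{k\in J}\tn{u_k-R_\lambda v_k}^2\le\E\|\xi-\xi'\|^2
\le C\,\E W_1(\rho_{\hat\by},\hat\pi_{A\hat\bx}).
\]
We bound this distance along the chain of measures
\[
\rho_{\hat\by},\qquad(R_\lambda\bar\nu)_{\hat\by},\qquad\pi_{\hat\by},\qquad
\pi_{A\hat\bx},\qquad\hat\pi_{A\hat\bx}.
\]
The first link is at most $C\varepsilon$, because
$(R_\lambda\bar\nu)_y\ge(1-\varepsilon)\rho_y$. The second has mean at most
$\theta(\lambda)+o(1)$. The law of $(\hat\by,\hat\bx)$ is at most twice that of
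$(\by,\bx')$, so the third has mean $o(1)$ by (\ref{theta}). For the fourth, put
$c(y')=\PP(\kappa\notin J\mid\by'=y')$. Then
$\pi_{y'}\ge(1-c(y'))\hat\pi_{y'}$ and $\E c(A\hat\bx)\le2\varepsilon$, so its
mean is at most $C\varepsilon$. Together with (\ref{esmall}), this proves
(\ref{comp2}).

\medskip\noindent\textbf{Step 6: The limit curve and its starting point.}
Fix a free ultrafilter $\U$ on the index set of the sequence. Let $\HH_\infty$
be the ultrapower of $\HH$. This is the Hilbert space of bounded sequences in
$\HH$, with inner product $\lim_\U(u_K,v_K)$, modulo sequences of norm zero
\cite{heinrich}. The operators $P,L,R_\lambda,N_\lambda$ act on it termwise, and
we keep their names. Since $P$ is a contraction, the mean ergodic theorem shows
that $R_\lambda\to\Pi$ strongly as $\lambda\to\infty$, where $\Pi$ is the
orthogonal projection of $\HH_\infty$ onto $\ker L$.

For $0<t\le1$ let $z(t)\in\HH_\infty$ be the class of
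$(x_{\lceil tK\rceil})_K$, and put
\[
z_\perp=(I-\Pi)z,\qquad\psi(t)=\tfrac12\tn{z_\perp(t)}^2 .
\]
By (\ref{apriori}), $z$ is bounded and locally Lipschitz on $(0,1]$, hence
differentiable almost everywhere. Our aim is to prove $\psi\equiv0$. In this
step we show that $\psi(t)\to0$ as $t\to0$.

First, for each fixed $0<t\le1$,
\begin{equation}\label{hull}
\E\dist(x_{\lceil tK\rceil}(\by),\CC)^2\to0 .
\end{equation}
Indeed, for $0<\tau<\frac12$ the layers with $(1-\tau)tK\le k\le tK$ lie within
$C\tau+o(1)$ of $x_{\lceil tK\rceil}$ in $\HH$. By (\ref{esmall}), the smallest
$\|e_k\|_2$ among them tends to zero.

Take any $t_1>t_2>\dots\to0$. Projecting the points
$x_{\lceil t_iK\rceil}(\by)$ onto $\CC$ gives a random element of the compact
metrizable space $\CC^{\mathbb N}$. Its law converges weakly along $\U$ to the
law of some $(\zeta_i)_{i\ge1}$. By (\ref{hull}) and Lemma \ref{lem:basic}(i),
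\[
\tn{z(t_i)-z(t_j)}^2=\E\|\zeta_i-\zeta_j\|_H^2,\qquad
\|\zeta_i-\zeta_j\|_H\le\|\zeta_i-\zeta_l\|_H
\quad\text{a.s. for }i\le j\le l .
\]
The second property is self-contractedness \cite{dls}, read backwards in time.
If $\zeta$ is a cluster point of a sequence with this property, then
$\|\zeta_i-\zeta_j\|_H\le\|\zeta_i-\zeta\|_H$ for all $j\ge i$. The right-hand
side is arbitrarily small for suitable $i$, so the sequence converges. By
bounded convergence, $z(t_i)$ is Cauchy. Thus $z(t)$ has a limit as $t\to0$. By
(\ref{early}) the limit lies in $\ker L$, so $\psi(0+)=0$.

\medskip\noindent\textbf{Step 7: The whole curve is invariant.}
We pass from sums to integrals by the following rule. Let $0<t_0<t_1\le1$, and
let $U_k\in\HH$ be uniformly bounded with $\tn{U_k-U_{k-1}}=O(1/K)$ for
$t_0K<k\le t_1K$. If $U(t)$ is the class of $(U_{\lceil tK\rceil})_K$, then
\[
\lim_\U\sum_{t_0K<k\le t_1K}(\Delta_k,U_k)=\int_{t_0}^{t_1}(\dot z,U)\,dt .
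\]
Indeed, freezing $U$ on a partition of mesh $\tau$ changes each side by
$O(\tau)$, and the frozen expressions telescope to the same value.

We also need that
\[
\beta(\varepsilon):=\lim_\U\ \varepsilon K\sum_{k>\varepsilon K}\tn{\Delta_k}^2
\longrightarrow0\qquad(\varepsilon\to0).
\]
To see this, place mass $k\tn{\Delta_k}^2$ at the point $k/K$. By
(\ref{apriori}) these measures converge weakly along $\U$ to a finite measure
$m$ on $[0,1]$. Then
$\beta(\varepsilon)\le\int_{[\varepsilon,1]}(\varepsilon/t)\,dm(t)$, which tends
to zero by dominated convergence.

With $w_k$ from Step 5, put
\[
b_k=\F(w_k)-\F(x_k)-(\Delta_k,x_k-w_k),\qquad
b(\varepsilon,\lambda)=\lim_\U\sum_{k\in J}b_k .
\]
By (\ref{eviH}), $b_k\ge0$. By (\ref{comp1}) and the hypothesis $K\gap(f)\to0$,
\[
\sum_{k\in J}b_k+\sum_{k\in J}(\Delta_k,N_\lambda x_k)
\le\sum_{k\in J}(\Delta_k,w_k-R_\lambda x_k)+o(1).
\]
The Cauchy--Schwarz inequality and (\ref{comp2}) give
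\[
b(\varepsilon,\lambda)+\int_\varepsilon^1(\dot z,N_\lambda z)\,dt
\le C\sqrt{\beta(\varepsilon)\big(1+\theta(\lambda)/\varepsilon\big)} .
\]
As $\lambda\to\infty$, the integral tends to
$\int_\varepsilon^1(\dot z,z_\perp)\,dt=\psi(1)-\psi(\varepsilon)$. Now let
$\varepsilon\to0$ and use Step 6. We obtain
\begin{equation}\label{ends}
\psi(1)=0,\qquad
\lim_{\varepsilon\to0}\limsup_{\lambda\to\infty}b(\varepsilon,\lambda)=0 .
\end{equation}

It remains to show that $\psi$ is convex. For $k\in J$ and $1\le l\le K$, apply
(\ref{eviH}) at layer $l$ with $w=w_k$, and at layer $k$ with $w=x_l$. Adding
the two inequalities gives
\begin{equation}\label{cross}
(\Delta_k-\Delta_l,w_k-x_l)\le b_k .
\end{equation}
Let $\varphi\in C_c^\infty(0,1)$ with $0\le\varphi\le1$. Let $h>0$ and
$\varepsilon$ be less than $\frac12\min\operatorname{supp}\varphi$. In
(\ref{cross}) take $l=k-\lfloor hK\rfloor$, multiply by $\varphi(k/K)$ and sum.
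On this range $\tn{\Delta_k-\Delta_l}\le C_\varphi/K$. So by (\ref{comp2}),
\[
\int\varphi(t)\big(\dot z(t)-\dot z(t-h),R_\lambda z(t)-z(t-h)\big)\,dt
\le b(\varepsilon,\lambda)+C_\varphi\sqrt{\varepsilon+\theta(\lambda)} .
\]
Let $\lambda\to\infty$ and then $\varepsilon\to0$, and write
$\Pi z=z-z_\perp$. By (\ref{ends}),
\[
\begin{aligned}
\int\varphi(t)\big(\dot z_\perp(t)-\dot z_\perp(t-h),z_\perp(t)\big)\,dt
&\ge\int\varphi(t)\big(\dot z(t)-\dot z(t-h),z(t)-z(t-h)\big)\,dt\\
&=-\frac12\int\varphi'(t)\,\tn{z(t)-z(t-h)}^2\,dt\ge-C_\varphi h^2 .
\end{aligned}
\]
The left-hand side equals
$\int\big(\dot z_\perp(t),(\varphi z_\perp)(t)-(\varphi z_\perp)(t+h)\big)\,dt$.
Divide by $h$ and let $h\to0$. Since $\varphi z_\perp$ is Lipschitz, dominated
convergence gives
\[
-\int\varphi'\psi'\,dt\ge\int\varphi\,\tn{\dot z_\perp}^2\,dt\ge0 .
\]
Thus $\psi$ is convex on $(0,1)$. It is non-negative and continuous at $1$, and
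$\psi(0+)=\psi(1)=0$. Hence $\psi\equiv0$.

\medskip\noindent\textbf{Step 8: Conclusion.}
By Step 7, $R_\lambda z(t)=z(t)$ for all $t$ and $\lambda$. The layers are
bounded in $\HH$ and equi-Lipschitz in $k/K$ away from $0$. Therefore
$\lim_\U\frac1K\sum_k\tn{x_k-R_\lambda x_k}=0$. By (\ref{esmall}), the same
holds with $R_\lambda v_k$ in place of $R_\lambda x_k$.

The point $R_\lambda v_k(y)$ is the mean of $(R_\lambda\nu_k)_y$. So
$\frac1K\sum_kg(R_\lambda v_k(y))\le\int g\,d(R_\lambda\bar\nu)_y$ for every
$g\in\Gamma$, and
\[
d_K(y)\le\frac1K\sum_k\|x_k(y)-R_\lambda v_k(y)\|
+W_1\big((R_\lambda\bar\nu)_y,\pi_y\big).
\]
(The function $d_K$ is measurable, since its supremum may be taken over a
countable dense subset of $\Gamma$.) Hence
$\lim_\U\E d_K(\by)\le\theta(\lambda)$ for every $\lambda$. As $\U$ was
arbitrary, (\ref{theta}) gives $\E d_K(\by)\to0$. Moreover
$d_K\le\diam\M+\frac1K\sum_k\|e_k\|$, and the last term tends to zero in $L^2$.
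So $d_K^2$ is uniformly integrable, which proves (a).

Testing with linear functions gives $\|\bar x_K(y)-x^*(y)\|\le d_K(y)$. With
(\ref{pyth}), this proves (b).

Testing with $\dist(\cdot,\CC_y)$, shifted by a constant, gives
$\frac1K\sum_k\dist(x_k(y),\CC_y)\le d_K(y)$. For $0<\tau<\frac12$, the last
$\lceil\tau K\rceil$ layers lie within $C\tau$ of $x_K$ in $\HH$. Thus
\[
\E\dist(x_K(\by),\CC_{\by})\le C\tau+\tau^{-1}\E d_K(\by),
\]
and the left-hand side tends to zero. Since
$\dist(x_K,\CC_y)\le\diam\M+\dist(x_K,\CC)$, the convergence holds in $L^2$ by
(\ref{hull}). This proves (c).
\end{proof}

\subsection*{The proof of Theorem \ref{thm:reg}}
\begin{proof}
Both $\prox_f$ and $H$ are nonexpansive, so
$\|\tilde x_k(y)-x_k^f(y)\|\le K\epsilon$ for all $y$. By Lemma
\ref{lem:basic}(iii), $g\circ x_k^f$ is $C\sqrt K$-Lipschitz for every
$g\in\Gamma$. Hence the value of (\ref{payoff}) computed with $\tilde x_k$,
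$\widehat\PP_x$ and $\widehat\PP_y$ differs from $\Phi(g,f)$ by at most
$K\epsilon+C\sqrt K\omega$, uniformly in $g$. It follows that
\[
K\gap(f)\le K\gamma+2K^2\epsilon+CK^{3/2}\omega\to0 .
\]
By Theorem \ref{thm:main}(b), $\bar x_K(A\bx)\to x^*(A\bx)$ in mean square.
Finally, Lemma \ref{lem:basic}(iii) gives
\[
\Big\|\frac1K\sum_k\tilde x_k(\by^\delta)-\bar x_K(A\bx)\Big\|
\le K\epsilon+C\sqrt K\,\|\by^\delta-A\bx\| ,
\]
and the right-hand side tends to zero in mean square.
\end{proof}

\subsection*{The proof of Theorem \ref{thm:reflect}}
\begin{proof}
Put $u=x^*-x_0$ and $w_k=x_0+\frac{2k-1}Ku$ for $0\le k\le K$. Testing the
hypothesis with a multiple of $\|A\cdot-y\|$ shows that the segment lies in
$\{x:Ax=y\}$. So $Aw_k(y)=y$. The points $w_1,\dots,w_K$ are the midpoints of
$K$ equal pieces of the segment. By Jensen's inequality and the hypothesis,
$\frac1K\sum_{k=1}^Kf(w_k(y))\le\int f\,d\pi_y$. Since $\Phi(f,f)\ge-\gap(f)$,
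\[
\sum_{k=1}^K\F(w_k)\le K\E f(\bx)\le\sum_{k=1}^K\F(x_k)+K\gap(f).
\]
Let $h_k=x_k-w_k$. By (\ref{eviH}), $\sum_k(\Delta_k,h_k)\le K\gap(f)$. Now
$\Delta_k=h_k-h_{k-1}+2u/K$ and $h_0=u/K$, and the average of $h_1,\dots,h_K$ is
$\bar x_K-x^*$. Therefore
\[
\tfrac12\tn{h_K}^2\le K\gap(f)+\frac{\tn u^2}{2K^2}-2(u,\bar x_K-x^*) .
\]
The right-hand side tends to zero by Theorem \ref{thm:main}(b). Since
$w_K\to2x^*-x_0$, this proves the first limit. The second follows from
(\ref{pyth}), because $2x^*-x_0$ and $x_0$ are equally far from $x^*$.

For the last assertion, fix $y$ and let $x^*-By=\Sigma_ya$ with
$\|a\|\diam\M\le1$. The function $1+s\langle a,x-x^*\rangle$ is non-negative on
$[-1,1]\times\M$. Use it as a density with respect to the product of the uniform
distribution on $[-1,1]$ and $\pi_y$. The resulting law has the same two
marginals, and the conditional mean of $x$ given $s$ is $x^*+s(x^*-By)$.
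Jensen's inequality gives the required domination.
\end{proof}

\end{document}
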